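\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{\normalsize\bf Tight bounds on the covering radius in conservative online landmark replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Out-of-sample embedding methods represent a data set by $m$ landmarks, which should lie close to all the data points. For data streams, Thongprayoon and Masuda proposed to exchange one landmark when a new point is not covered by the current landmarks, and to do nothing otherwise. They suspected that the resulting distance threshold is unnecessarily large. We determine how far this design can be improved. Consider deterministic rules that keep exactly $m$ landmarks, exchange at most one per arrival, and exchange none if the new point falls inside the current covering radius. The best worst-case ratio of the covering radius to its optimal value that such a rule can guarantee is $\Theta(m^{1/4})$ in the Euclidean plane, $\Theta(m^{1/3})$ in three-dimensional Euclidean space, $\Theta(m^{2/3})$ in Euclidean spaces of dimension at least $16\ln m+3$, and $\Theta(m)$ in general metric spaces. The lower bounds allow unlimited computation, recall of past points, and a threshold that can shrink. A single algorithm attains all four upper bounds. With $q\le m$ exchanges per uncovered point, the optimal ratio in general metric spaces is $\Theta(m/q)$. In contrast, a constant ratio is known to be attainable if covered points may also trigger an exchange.
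\end{abstract}

\section{Introduction}

Landmark methods make dimensionality reduction affordable by computing an embedding for a few reference points and locating every other point from its distances to them \cite{desilva}. A basic measure of how well the landmarks represent the data is the covering radius, i.e., the largest distance from a data point to its nearest landmark. Minimizing it over the choice of $m$ landmarks is the $m$-center problem \cite{gonzalez}.

When the data arrive as a stream, the landmarks have to follow them. However, each change of a landmark displaces the embedding, so changes should be rare. Thongprayoon and Masuda \cite{TM} balanced these demands by keeping the landmarks a dominating set of a geometric graph with a distance threshold $\rho$. In their algorithm, a new point that is already covered causes no change, and an uncovered point causes one exchange. They bounded the running time and the displacement of the embedding, but not $\rho$. They suspected that $\rho$ becomes larger than necessary and left a mechanism for decreasing it as future work.

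Results on consistent clustering suggest that a suitable modification should keep $\rho$ within a constant factor of the optimum. Indeed, one exchange per arrival suffices to maintain a $6$-approximation of the optimal covering radius \cite{FS}. That algorithm, however, may exchange a landmark for a point that is already covered. Whether this freedom matters has, to our knowledge, not been studied.

We show that it matters by a factor polynomial in $m$, and we determine the exponent for the spaces listed in Table~\ref{table:main}. We call a rule conservative if it never reacts to a covered point. We first construct streams on which every deterministic conservative rule with a fixed number of landmarks performs badly, regardless of how it manages its threshold. We then prove that one algorithm, which sees only distances, matches all the lower bounds for one exchange per arrival. In particular, Euclidean data are easier than general metric data even when the dimension is unrestricted, and the exponent for such data is exactly $2/3$.

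\begin{table}[h]
\centering
\caption{Optimal competitive ratio of deterministic conservative rules with $m$ landmarks (Definition~\ref{def:rule}). The constants in the fourth row depend on $\nu$. The other constants are absolute.}
\label{table:main}
\begin{tabular}{|l|c|c|c|c|}
\hline
Data space & Exchanges & Ratio & Lower bound & Upper bound\\
\hline
Euclidean $\mathbb{R}^2$ & 1 & $\Theta(m^{1/4})$ & Thm.~\ref{thm:grid} & Thm.~\ref{thm:lowdim}\\
Euclidean $\mathbb{R}^3$ & 1 & $\Theta(m^{1/3})$ & Thm.~\ref{thm:grid} & Thm.~\ref{thm:lowdim}\\
Euclidean $\mathbb{R}^\nu$, $\nu\ge 16\ln m+3$ & 1 & $\Theta(m^{2/3})$ & Cor.~\ref{cor:highdim} & Thm.~\ref{thm:hilbert}\\
$\mathbb{R}^\nu$ with the $\ell^1$-norm, fixed $\nu\ge2$ & 1 & $\Theta(m^{1-1/\nu})$ & Thm.~\ref{thm:grid} & Thm.~\ref{thm:norm}\\
General metric spaces & $1\le q\le m$ & $\Theta(m/q)$ & Thm.~\ref{thm:metric} & Cor.~\ref{cor:metric}, Thm.~\ref{thm:q}\\
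\hline
\end{tabular}
\end{table}

\section{Conservative landmark replacement}

In this section, we define the class of rules that we study (section~\ref{sub:def}), relate it to earlier work (section~\ref{sub:previous}), and describe our algorithm (section~\ref{sub:proposed}).

\subsection{Covering radius, conservative rule, and competitive ratio\label{sub:def}}

Distinct points $x_1,x_2,\ldots$ of a metric space $(X,d)$ arrive one at a time, and $V$ denotes the set of points that have arrived. For $L\subseteq V$, we write $d(x,L)=\min_{l\in L}d(x,l)$ and define the covering radius
\begin{equation}
r(L,V)=\max_{x\in V}d(x,L).
\end{equation}
It is the smallest $\rho$ for which $L$ dominates the graph that joins points of $V$ at distance at most $\rho$.

Let $r^*(V)$ be the minimum of $r(L,V)$ over the $m$-element subsets $L$ of $V$. Let $D(V)$ be the smallest number such that $V$ can be partitioned into at most $m$ sets of diameter at most $D(V)$. Choosing one point from each set, or conversely assigning each point to its nearest landmark, gives
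\begin{equation}
r^*(V)\le D(V)\le 2r^*(V).
\label{eq:D}
\end{equation}
Among any $m+1$ points of $V$, two are within distance $D(V)$ of each other.

\begin{definition}\label{def:rule}
A conservative $q$-rule is a deterministic online algorithm that maintains a set $L\subseteq V$ of exactly $m$ landmarks, starts from $L=\{x_1,\ldots,x_m\}$, and treats each later point $x$ as follows.
\begin{itemize}
\item[(R1)] It exchanges at most $q$ landmarks for other data points, which may be $x$ or earlier points.
\item[(R2)] It leaves $L$ unchanged if $d(x,L)<r(L,V)$, where $V$ is the data set before the arrival of $x$.
\end{itemize}
Its competitive ratio on a class of spaces is the supremum of the final value of $r(L,V)/r^*(V)$ over all finite streams of more than $m$ points in these spaces.
\end{definition}

We put no limit on time or memory. The initial condition is no restriction, because $r^*(V)=0$ when $|V|=m$. If $L$ dominates a geometric graph with threshold $\rho$, then $\rho\ge r(L,V)$. Therefore, an algorithm that keeps $L$ dominating and does not change it for dominated arrivals satisfies (R2), whether its threshold increases or decreases.

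\subsection{Previous algorithms and bounds\label{sub:previous}}

Upon an uncovered arrival, the algorithm of \cite{TM} adds the new point or one of its neighbors to $L$. It then raises $\rho$ until a test from \cite{hjuler} finds a redundant landmark, which it removes. Provided that the initial threshold is small enough for the first $m$ points to become landmarks, as in the experiments in \cite{TM}, this algorithm is a conservative $1$-rule. Its running time on $n$ points is $O(mn^3)$.

Clustering with few changes of the centers was studied in \cite{LV,lacki,FS}. The best published ratio that we know for insertions with one exchange per arrival is the factor $6$ of Forster and Skarlatos \cite{FS}, who do not impose (R2). The doubling algorithm of Charikar et al.\ \cite{CCFM} has ratio $8$ and ignores covered points, but it may delete many centers at once without replacing them. Thus, the difficulty studied here comes from imposing (R1) and (R2) together.

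Two negative results are related to ours. Kozma \cite{kozma} showed that nested solutions for all values of $m$ cannot have a ratio below $2$, even with unlimited computation. Hershkowitz and Kehne \cite{HK} showed that the offline reverse greedy algorithm, which repeatedly deletes the center whose loss costs least, has a ratio between $2m-2$ and $2m$ in general metric spaces. As in their example, our streams leave many landmarks crowded together. However, our lower bounds apply to every rule in a class, and they extend to Euclidean data.

\subsection{Proposed algorithm\label{sub:proposed}}

Algorithm~\ref{alg:main} combines the redundancy criterion of \cite{TM} with the doubling idea of \cite{CCFM}. It maintains a well-separated core $K\subseteq L$ whose members cannot be removed, and it thins the core whenever a scale variable $\tau$ doubles. The landmarks dropped from the core are removed one at a time, as in \cite[Observation~6.9]{FS}, and in the reverse greedy order.

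When $x_{m+1}$ arrives, we set $K=L=\{x_1,\ldots,x_m\}$ and $\rho=\tau=\rho_0$, where $\rho_0$ is half the smallest distance among $x_1,\ldots,x_{m+1}$. We then run Algorithm~\ref{alg:main} for $x_{m+1}$ and for each later point.

\begin{algorithm}
\caption{Landmark replacement with a protected core}
\label{alg:main}
\hspace*{\algorithmicindent}\textbf{Input} new point $x$
\begin{algorithmic}[1]
\State $V\gets V\cup\{x\}$
\If{$d(x,L)\le\rho$}
  \State \Return
\EndIf
\State $P\gets L\cup\{x\}$ and $K\gets K\cup\{x\}$
\While{no $s\in P\setminus K$ satisfies $r(P\setminus\{s\},V)<2\tau$}
  \State $\tau\gets2\tau$ and $\rho\gets\tau$
  \State Replace $K$ by a maximal subset of $K$ whose pairwise distances exceed $\tau/4$
\EndWhile
\State Choose $s\in P\setminus K$ that minimizes $r(P\setminus\{s\},V)$
\State $L\gets P\setminus\{s\}$ and $\rho\gets\max\{\rho,r(L,V)\}$
\end{algorithmic}
\end{algorithm}

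The loop terminates because, for large $\tau$, the core is a single point and $2\tau$ exceeds the diameter of $V$. The threshold never decreases, $\tau\le\rho<2\tau$ is preserved, and $r(L,V)\le\rho$ holds after each arrival. Hence the algorithm is a conservative $1$-rule.

All the values $r(P\setminus\{s\},V)$ for one arrival can be found in $O(mn)$ time from the two members of $P$ nearest to each data point. Each thinning takes $O(m^2)$ time. With unit-cost distance evaluations, the total time is therefore $O(mn^2+m^2\log(\rho/\rho_0))$, where $\rho$ is the final threshold.

\section{Lower bounds for all conservative rules\label{sec:lower}}

In this section, we construct the hard streams. They alternate between two kinds of points. First, we give each removable landmark a covered point, called a probe, that is noticeably farther from all the other landmarks. The rule is not allowed to react. Then, we present a remote outlier. The rule has to give up a landmark, and the probe of that landmark increases the covering radius. The task is to arrange the probes of many rounds in few groups of small diameter.

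\begin{theorem}\label{thm:metric}
For $1\le q\le m$, every conservative $q$-rule has competitive ratio at least $m/(3(q+1))$ on finite metric spaces.
\end{theorem}
\begin{proof}
Let $T=\lfloor m/(q+1)\rfloor$. The claim is trivial if $T=0$, so we assume $T\ge1$. We define blocks $B_0,\ldots,B_{q(T-1)}$, in each of which all pairwise distances are $3$. Block $B_0$ has $m$ points. For $i\ge1$, block $B_i$ has level $j=\lceil i/q\rceil$ and contains one point $p_i(z)$ for each point $z$ of the earlier blocks. For $z'$ in an earlier block, we set
\begin{equation}
d(p_i(z),z')=\begin{cases}j+1,&z'=z,\\ j+3,&z'\ne z.\end{cases}
\label{eq:blocks}
\end{equation}
Consider a triangle that is not contained in one block and whose latest block has level $j$. Two of its sides belong to $\{j+1,j+3\}$, and the third belongs to $[2,j+3]\subseteq[2,2j+2]$. Hence $d$ is a metric. We add outliers $o_1,\ldots,o_T$, each at distance $T+3$ from all other points. There are $1+q(T-1)+T\le m$ blocks and outliers, so $r^*(V)\le3$ for every stream in this space.

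It suffices to force $r(L,V)\ge T+2$. If an outlier that has arrived is ever missing from $L$ after an update, we stop. We therefore assume that this does not happen. We first present $B_0$ and $o_1$, after which $r(L,V)\ge3$.

Suppose that $r(L,V)\ge j+2$ after the arrival of $o_j$, where $j<T$. For each of the $q$ blocks $B_i$ of level $j$ and each landmark $l$ that is not an outlier, we present $p_i(l)$. By (R2), $L$ does not change. We then present $o_{j+1}$. It enters $L$, so some non-outlier $l$ leaves $L$. By (R1), at most $q-1$ other points enter $L$, so some block $B_i$ of level $j$ contains no landmark. By Eq.~\eqref{eq:blocks}, $p_i(l)$ is at distance at least $j+3$ from every data point outside $B_i\cup\{l\}$. Thus $r(L,V)\ge j+3$, which completes the induction.
\end{proof}

The following lemma is a version of this argument for normed spaces. We use it to prove Theorems~\ref{thm:grid} and \ref{thm:spheres}.

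\begin{lemma}\label{lem:adversary}
Let $S$ be a set of $m$ points, called sites, in a normed space, and let $0=t_0<t_1<\cdots<t_T$. Suppose that, for each $s\in S$ and $0\le j<T$, there is a probe $p_j(s)$ such that
\begin{equation}
d(p_j(s),s)\le t_j,\qquad d(p_j(s),s')>t_{j+1}\quad\text{for all }s'\in S\setminus\{s\}.
\label{eq:probe}
\end{equation}
Suppose also that the probes, which include the sites $p_0(s)=s$, can be divided into at most $m-T$ groups of diameter at most $\Delta$. Then, every conservative $1$-rule has competitive ratio at least $t_T/\Delta$ on this space.
\end{lemma}
\begin{proof}
Choose outliers $o_1,\ldots,o_T$ farther than $t_T$ from each other and from all probes. Every stream of probes and outliers has $r^*(V)\le\Delta$. We present $S$ and then play rounds $j=0,\ldots,T-1$. In round $j$, we present $p_j(s)$ for each site $s\in L$, skipping points that have already arrived, and then $o_{j+1}$. If an outlier that has arrived is ever missing from $L$ after an update, then $r(L,V)>t_T$, and we stop.

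Otherwise, we claim that after $j$ rounds $L$ consists of $j$ outliers and $m-j$ sites, and that $r(L,V)>t_j$ if $j\ge1$. Assume that this holds for $j$. There are no new probes if $j=0$, and the probes leave $L$ unchanged by (R2) if $j\ge1$. By (R1), $o_{j+1}$ replaces exactly one site $s$. Then, $p_j(s)$ is farther than $t_{j+1}$ from every landmark. This proves the claim, and the case $j=T$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:grid}
Fix $\nu\ge2$. Every conservative $1$-rule has competitive ratio $\Omega(m^{(\nu-1)/(2\nu)})$ on Euclidean $\mathbb{R}^\nu$ and $\Omega(m^{1-1/\nu})$ on $\mathbb{R}^\nu$ with the $\ell^1$-norm.
\end{theorem}
\begin{proof}
Let $a=\lfloor m^{1/(2\nu)}\rfloor$ in the Euclidean case and $a=\lfloor m^{1/\nu}\rfloor$ in the $\ell^1$ case. Let $H=\lfloor a^{\nu-1}/4\rfloor$, which is positive for large $m$. We take $m$ sites $(z,0)$, where the points $z\in a^{-1}\mathbb{Z}^{\nu-1}$ lie in $\lceil m/a^{\nu-1}\rceil\le2m/a^{\nu-1}$ half-open unit cubes. The probes of $(z,0)$ are the points $(z,t_j)$.

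In the Euclidean case, we set $t_j^2=j/(2a^2)$ and $T=2a^2H^2$. The squared distance from $(z,t_j)$ to any other site is at least $t_j^2+a^{-2}>t_{j+1}^2$. In the $\ell^1$ case, we set $t_j=j/(2a)$ and $T=2aH$. The distance to any other site is at least $t_j+a^{-1}>t_{j+1}$.

In both cases, $t_T=H$ and $T\le m/2$. Grouping the probes by the cube containing $z$ and by $\lfloor t_j\rfloor$ gives at most $2mH/a^{\nu-1}\le m/2$ groups of diameter at most $\nu$. Lemma~\ref{lem:adversary} yields the ratio $H/\nu$.
\end{proof}

The Euclidean exponent in Theorem~\ref{thm:grid} stays below $1/2$, because a round adds at most a constant to the squared radius. To go further, we let sites that are far apart share a group of probes once the radius is large. We write $|\cdot|$ for the Euclidean norm.

\begin{theorem}\label{thm:spheres}
Let $h\ge2$ and $g\ge1$ be integers with $64gh^3\le m$. Suppose that $\mathbb{R}^k$ contains a set $W$ of $8h^2$ unit vectors whose pairwise squared distances are at least $1/g$. Then, every conservative $1$-rule has competitive ratio at least $h^2/\sqrt5$ on Euclidean $\mathbb{R}^{2k+1}$.
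\end{theorem}
\begin{proof}
Fix a subset $U\subseteq W$ of $8h$ vectors, and consider the $64h^3$ sites
\begin{equation}
s=(u,hw,0)\in\mathbb{R}^k\times\mathbb{R}^k\times\mathbb{R},\qquad u\in U,\ w\in W.
\end{equation}
We set $t_{j+1}^2=t_j^2+1/(2g)$ while $t_j<2h$, and $t_{j+1}^2=t_j^2+h/(2g)$ afterwards. The sequence reaches $2h$ at $j=8gh^2$, and it reaches $t_T=h^2$ at
\begin{equation}
T=8gh^2+2g(h^3-4h)\le6gh^3\le m/4.
\end{equation}
For $j<T$, we define
\begin{equation}
p_j(s)=\begin{cases}(u,hw,t_j),&t_j<2h,\\ ((1+y_j)u,w,0),&t_j\ge2h,\end{cases}
\end{equation}
where $y_j=\sqrt{t_j^2-(h-1)^2}\in[h,h^2)$ in the second case. For any site $s'=(u',hw',0)$, expanding the squares gives
\begin{equation}
|p_j(s)-s'|^2=t_j^2+\begin{cases}|u-u'|^2+h^2|w-w'|^2,&t_j<2h,\\ (1+y_j)|u-u'|^2+h|w-w'|^2,&t_j\ge2h.\end{cases}
\end{equation}
If $s'\ne s$, the excess over $t_j^2$ is at least $1/g$ in the first case and at least $h/g$ in the second. Hence Eq.~\eqref{eq:probe} holds.

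We group the probes of the first kind by $w$ and $\lfloor t_j\rfloor$, and those of the second kind by $u$ and $\lfloor y_j\rfloor$. This gives at most $8h^2\cdot2h+8h\cdot h^2=24h^3$ groups, each of diameter at most $\sqrt5$.

Finally, we take $\lceil m/(64h^3)\rceil\le m/(32h^3)$ translates of this configuration, far enough apart to preserve Eq.~\eqref{eq:probe}, and keep $m$ of the sites together with their probes. There are at most $3m/4\le m-T$ groups, so Lemma~\ref{lem:adversary} applies.
\end{proof}

\begin{corollary}\label{cor:highdim}
If $m\ge512$ and $\nu\ge16\ln m+3$, every conservative $1$-rule has competitive ratio at least $\lfloor m^{1/3}/4\rfloor^2/\sqrt5$ on Euclidean $\mathbb{R}^\nu$.
\end{corollary}
\begin{proof}
Let $g=1$, $h=\lfloor m^{1/3}/4\rfloor$, and $k=\lceil8\ln m\rceil$, so that $2k+1\le\nu$. We use the Gilbert--Varshamov argument. By Hoeffding's inequality, at most a fraction $e^{-k/8}$ of the vectors in $\{\pm k^{-1/2}\}^k$ differ from a given one in fewer than $k/4$ coordinates. Greedy selection therefore yields at least $e^{k/8}\ge m\ge8h^2$ unit vectors with pairwise distances at least $1$. We apply Theorem~\ref{thm:spheres}.
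\end{proof}

\begin{remark}\label{rem:fixed}
For fixed $k\ge2$, lifting a grid in the unit ball of $\mathbb{R}^{k-1}$ to the unit sphere gives a set $W$ with $g=O(h^{4/(k-1)})$. Theorem~\ref{thm:spheres} then gives the ratio $\Omega(m^{2(k-1)/(3k+1)})$ in dimension $2k+1$. This exponent tends to $2/3$ as $k$ grows.
\end{remark}

In summary, every conservative $1$-rule, including that of \cite{TM}, loses a power of $m$ already in the plane.

\section{Growth of the threshold under the proposed algorithm\label{sec:upper}}

In this section, we show that Algorithm~\ref{alg:main} matches the lower bounds in Table~\ref{table:main} for $q=1$. We fix a stream of more than $m$ points and use $V$ and $\rho$ for the final data set and the final threshold. We rescale the metric so that $D(V)=1$, and we fix a partition of $V$ into at most $m$ nonempty sets of diameter at most $1$, called clusters. The algorithm does not know the clusters. By Eq.~\eqref{eq:D}, a bound $\rho\le C\,D(V)$ for all streams implies a competitive ratio of at most $2C$.

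\subsection{Crowded landmarks and their witnesses}

If an arrival raises the threshold from $\rho_1$ to $\rho_2>\rho_1$, we call $[\rho_1,\rho_2)$ its epoch. The epochs partition $[\rho_0,\rho)$, where $\rho_0\le1/2$. For $t$ in an epoch, let $P_t$ and $V_t$ be the set $P$ and the data set during the corresponding arrival. Let $K_t$ be the core at the test of the while loop in that arrival for which $\tau\le t<2\tau$. Then,
\begin{equation}
r(P_t,V_t)\le t<r(P_t\setminus\{s\},V_t)\qquad\text{for all }s\in P_t\setminus K_t.
\label{eq:irredundant}
\end{equation}
The first inequality holds because $P_t$ contains the previous landmarks and the new point. If the second failed, the loop would end at this test, and the arrival would leave a threshold of at most $t$.

We say that a cluster is fresh at $t$ if none of its points has belonged to $P$ up to and including this arrival. Let $f(t)$ be the number of fresh clusters. For $8\le t<\rho$, we define the set of crowded landmarks by
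\begin{equation}
Z(t)=\{s\in P_t\setminus K_8:\text{the cluster of $s$ contains another point of $P_t$}\}.
\end{equation}

\begin{lemma}\label{lem:structure}
Let $8\le t\le b<\rho$.
\begin{itemize}
\item[(a)] Every $p\in V$ with $d(p,K_t)>t$ lies in a cluster that is fresh at $t$.
\item[(b)] On $[8,\rho)$, the function $f$ is constant on each epoch and strictly decreases from each epoch to the next.
\item[(c)] We have $Z(b)\subseteq Z(t)\subseteq P_t\setminus K_t$ and $|Z(t)|>f(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
The pairwise distances in the core exceed $\tau/4$, because this holds initially and is preserved by thinning and by adding an uncovered point. Moreover, every point that has ever belonged to $P$ is within $\tau/2$ of the core. Indeed, each such point starts in the core, and a thinning at the new scale $\tau$ adds at most $\tau/4$ to the previous bound of $\tau/4$. Thus, all points of a cluster that is not fresh are within $1+\tau/2$ of the core. Because $1+\tau/2\le1+t/2\le t$, we obtain (a).

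For the same reason, an uncovered point that arrives when the threshold is at least $8$ belongs to a cluster that has been fresh until then. This proves (b).

To prove (c), note that a point can enter $P$ or the core only at initialization or upon its own arrival. Consider two points of $P_b$ in the same cluster. The later one either is among the first $m$ points or was uncovered while the earlier one was a landmark. In the latter case, it arrived when the threshold was less than $1$. Hence both points belong to $P_t$ for every $t\in[8,b]$, which gives $Z(b)\subseteq Z(t)$. In particular, $Z(t)\subseteq P_8\setminus K_8$, and these points never return to the core.

Finally, $K_8$ is taken at a scale $\tau>4$, so it has at most one point in each cluster. A cluster containing $c\ge1$ points of $P_t$ therefore contributes at least $c-1$ points to $Z(t)$. The $m+1$ points of $P_t$ occupy at most $m-f(t)$ clusters, so $|Z(t)|\ge f(t)+1$.
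\end{proof}

\begin{lemma}\label{lem:witness}
Let $I=[t,t')$ be a nonempty interval contained in one epoch, with $t\ge8$, and let $s\in Z(t)$. Then, there is a data point $p=p(I,s)$, called a witness, that lies in a cluster fresh at $t$ and satisfies
\begin{equation}
t'-1\le d(p,s)\le t,\qquad d(p,l)\ge t'\quad\text{for all }l\in P_t\setminus\{s\}.
\label{eq:witness}
\end{equation}
In particular, $t'-t\le1$ and $f(t)\ge1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:structure}(c), $s$ is outside the core throughout $I$. Applying Eq.~\eqref{eq:irredundant} at all values in $I$ gives $r(P_t\setminus\{s\},V_t)\ge t'$. Let $p\in V_t$ attain this radius. Because $r(P_t,V_t)\le t$, we have $d(p,s)\le t$. Another point of $P_t$ is within distance $1$ of $s$, so $d(p,s)\ge t'-1$. Lemma~\ref{lem:structure}(a) shows that the cluster of $p$ is fresh. The last assertion follows because $Z(t)$ is nonempty.
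\end{proof}

\begin{corollary}\label{cor:metric}
In every metric space, Algorithm~\ref{alg:main} satisfies $\rho\le(m+8)D(V)$.
\end{corollary}
\begin{proof}
On $[8,\rho)$, we have $1\le f\le m$. By Lemma~\ref{lem:structure}(b), at most $m$ epochs meet this interval. By Lemma~\ref{lem:witness}, each contributes a length of at most $1$.
\end{proof}

To obtain sharper bounds, we show that a large $\rho$ forces one cluster to contain many witnesses at the same time. The theorems below are trivial for $\rho<32$, so we assume $\rho\ge32$. For $N\in\{1,2,4,\ldots\}$ with $N\le m$, let $\lambda_N$ be the length of the interval
\begin{equation}
J_N=\{t\in[\rho/2,\rho):N\le f(t)<2N\}.
\end{equation}
These intervals partition $[\rho/2,\rho)$, and hence
\begin{equation}
\rho/2=\sum_N\lambda_N.
\label{eq:sum}
\end{equation}

We now fix $N$ with $\lambda=\lambda_N>0$. We refer to the nonempty intersections of $J_N$ with the epochs as steps. There are at most $N$ steps by Lemma~\ref{lem:structure}(b), so $\lambda\le N$. Set
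\begin{equation}
\gamma=\frac{\lambda}{2N}\le\frac12,
\label{eq:gamma}
\end{equation}
and call a step long if its length is at least $\gamma$. The long steps have total length at least $\lambda/2$.

Let $b$ be the left endpoint of the last step, and let $Z$ be an $N$-element subset of $Z(b)$. By Lemma~\ref{lem:structure}(c), such a subset exists, and $Z\subseteq Z(t)$ for all $t\in[8,b]$. For each pair $(I,s)$ of a long step $I$ and a point $s\in Z$, we fix a witness $p(I,s)$. We give the pair a weight equal to the length of $I$. The total weight of the pairs is at least $\lambda N/2$.

\begin{lemma}\label{lem:crowding}
Let $\mathcal{A}$ be a set of these pairs with total weight at least $\lambda N/4$. Then, there are a long step $I$, a cluster $B$, and a set $Y\subseteq Z$ with $|Y|\ge\lambda/16$ such that $(I,s)\in\mathcal{A}$ and $p(I,s)\in B$ for all $s\in Y$.
\end{lemma}
\begin{proof}
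All the witnesses lie in clusters that are fresh at the left endpoint of $J_N$, and there are fewer than $2N$ such clusters. Hence, for some cluster $B$, the pairs in $\mathcal{A}$ whose witnesses lie in $B$ have total weight at least $\lambda/8$.

Let $\delta$ be the smallest distance between a point of $B$ and a point of $Z$. Suppose that $p=p([t,t'),s)\in B$. By Eq.~\eqref{eq:witness}, $s$ is the point of $Z$ nearest to $p$, so $\delta\le d(p,s)\le\delta+1$. The same equation then gives $[t,t')\subseteq[\delta,\delta+2]$. Thus, the steps that occur in these pairs have total length at most $2$. One of them occurs in at least $\lambda/16$ pairs.
\end{proof}

\subsection{Euclidean spaces of arbitrary dimension}

In a Euclidean space, landmarks whose witnesses share a cluster during a long step have to be far apart. They therefore needed separate clusters of witnesses when the threshold was small. Counting these clusters gives a bound that does not depend on the dimension.

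\begin{theorem}\label{thm:hilbert}
In every Euclidean space, Algorithm~\ref{alg:main} satisfies $\rho\le32m^{2/3}D(V)$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:crowding} to the set of all pairs and write $I=[t,t')$. Let $s$ and $s'$ be distinct points of $Y$, with witnesses $p,p'\in B$. Equation~\eqref{eq:witness} and $t\ge\rho/2$ give
\begin{equation}
2\langle p-p',s-s'\rangle=|p-s'|^2+|p'-s|^2-|p-s|^2-|p'-s'|^2\ge2(t'^2-t^2)\ge2\rho\gamma.
\end{equation}
Because $|p-p'|\le1$, we obtain $|s-s'|\ge\omega$, where $\omega=\rho\gamma=\rho\lambda/(2N)$. We claim that
\begin{equation}
\lambda^2\le512\,mN/\rho.
\label{eq:lambda}
\end{equation}
If $\omega<64$, then $\lambda<128N/\rho$, and Eq.~\eqref{eq:lambda} follows from $N\le m$ and $\rho\ge32$.

Suppose that $\omega\ge64$. The interval $[8,\omega/4]$ contains $\lfloor\omega/8\rfloor-3\ge\omega/16$ even integers, and $\omega/4\le\rho/8\le b$. For each such integer $i$ and each $s\in Y$, we apply Lemma~\ref{lem:witness} to a short interval starting at $i$. We obtain a data point whose distance from $s$ belongs to $(i-1,i]$. Two of these points with the same $s$ are more than $1$ apart. Two with different $s$ are at least $\omega/2>1$ apart. Hence they all lie in different clusters, and
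\begin{equation}
\frac{\lambda}{16}\cdot\frac{\omega}{16}\le m,
\end{equation}
which is Eq.~\eqref{eq:lambda}.

By substituting Eq.~\eqref{eq:lambda} in Eq.~\eqref{eq:sum} and using $\sum_N\sqrt N\le(2+\sqrt2)\sqrt m$, we obtain $\rho/2\le78m/\sqrt\rho$. Therefore, $\rho\le(156m)^{2/3}\le32m^{2/3}$.
\end{proof}

\subsection{Spaces of fixed dimension}

In a fixed dimension, we bound $|Y|$ by volume. The implied constants in this subsection depend only on $\nu$.

\begin{theorem}\label{thm:norm}
In every normed space of dimension $\nu\ge2$, Algorithm~\ref{alg:main} satisfies $\rho=O(m^{1-1/\nu})D(V)$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:crowding} to the set of all pairs. For each $s\in Y$, the segment from $p=p(I,s)$ to $s$ has length at least $15$. We mark its points at distances $0,\gamma,\ldots,\lfloor1/\gamma\rfloor\gamma$ from $p$. For such a point $z$ and any $s'\in Y\setminus\{s\}$,
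\begin{equation}
d(z,s')-d(z,s)\ge d(p,s')-d(p,s)\ge\gamma.
\end{equation}
Adding the corresponding inequality for a point $z'$ marked for $s'$ gives $2d(z,z')\ge2\gamma$. Thus, we have at least $\lambda/(16\gamma)$ marked points with pairwise distances at least $\gamma$. They lie in a ball of radius $2$ about a point of $B$, so their number is at most $(1+4/\gamma)^\nu$. By Eq.~\eqref{eq:gamma}, $\lambda=O(N^{1-1/\nu})$. Equation~\eqref{eq:sum} completes the proof.
\end{proof}

For the Euclidean norm, we gain more by also using a later witness of the same landmark, which forces its Voronoi cell to be thick.

\begin{theorem}\label{thm:lowdim}
In Euclidean $\mathbb{R}^\nu$ with $\nu\ge2$, Algorithm~\ref{alg:main} satisfies $\rho=O(m^{c_\nu})D(V)$, where
\begin{equation}
c_\nu=\max\left\{\frac{\nu-1}{2\nu},\frac{\nu-2}{\nu}\right\}.
\end{equation}
In particular, $c_2=1/4$ and $c_3=1/3$.
\end{theorem}
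\begin{proof}
We partition the directions in $\mathbb{R}^\nu$ into $\kappa=O(1)$ classes such that two directions in a class form an angle of at most $\pi/3$. Let $\mu=\lambda/(8\kappa)$. If $\mu<1$, then $\lambda=O(1)$, so we assume $\mu\ge1$.

Assign each pair $(I,s)$ with witness $p$ to the class of $p-s$. We call the pair good if a pair $(I',s)$ in the same class has a witness $p'$ with $|p'-s|\ge|p-s|+\mu$. Fix $s$ and a class that occurs for $s$, and let $M$ be the largest value of $|p-s|$ among the corresponding pairs. By Eq.~\eqref{eq:witness}, the steps of those pairs that are not good lie in $[M-\mu,M+1]$. Their total length is at most $2\mu$. Hence the pairs that are not good have total weight at most $2\mu\kappa N=\lambda N/4$, and we can apply Lemma~\ref{lem:crowding} to the good pairs.

Let $Q$ be a ball of radius $4$ about a point of $B$. For $s\in Y$, we bound from below the volume of $Q\cap C_s$, where
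\begin{equation}
C_s=\{z\in\mathbb{R}^\nu:|z-s|<|z-l|\text{ for all }l\in Z\setminus\{s\}\}.
\end{equation}
Let $p$ and $p'$ be as in the definition of a good pair. For $l\in Z\setminus\{s\}$, the function $\phi_l(z)=|z-l|^2-|z-s|^2$ is affine, and its gradient has norm $2|s-l|$. We have $\phi_l(s)=|s-l|^2$, and Eq.~\eqref{eq:witness} gives $\phi_l(p)\ge\rho\gamma$ and $\phi_l(p')\ge0$. Therefore, a convex combination $z=\alpha s+\beta p+(1-\alpha-\beta)p'$ with $\beta\ge1/2$ satisfies
\begin{equation}
\phi_l(z)\ge\alpha|s-l|^2+\rho\gamma/2\ge2|s-l|\sqrt{\alpha\rho\gamma/2}.
\end{equation}
It follows that $C_s$ contains the open ball of radius $\sqrt{\alpha\rho\gamma/2}$ about $z$.

Let $y$ be the point on the segment from $s$ to $p'$ with $|y-s|=|p-s|$. Then, $y=\theta s+(1-\theta)p'$ with $\theta\ge\mu/\rho$. Let $e=(s-p)/|s-p|$, and recall that $15\le|s-p|\le\rho$. There are two cases.

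First, suppose that $|y-p|\le1$. For $0\le\xi\le1$, the point $z=p+(y-p)/4+\xi e$ is a convex combination with $\alpha\ge\mu/(4\rho)$ and $\beta\ge3/4-1/15>1/2$. Hence $Q\cap C_s$ contains a cylinder of length $1$ and radius $\min\{1,\sqrt{\mu\gamma/8}\}$. Its volume is $\Omega(\min\{1,\lambda\gamma\}^{(\nu-1)/2})$.

Second, suppose that $|y-p|>1$, and let $e'=(y-p)/|y-p|$. The triangle $spy$ is isosceles with an angle of at most $\pi/3$ at $s$. The angle between $e$ and $e'$ therefore belongs to $[\pi/3,\pi/2]$. The points $z=p+\xi e+\eta e'$ with $1/2\le\xi\le1$ and $0\le\eta\le1/4$ form a parallelogram of area at least $\sqrt3/16$. They are convex combinations with $\alpha\ge1/(2\rho)$ and $\beta>1/2$. Hence $Q\cap C_s$ contains the open $(\sqrt\gamma/2)$-neighborhood of this parallelogram, whose volume is $\Omega(\gamma^{(\nu-2)/2})$.

The cells $C_s$ are disjoint, and $Q$ has volume $O(1)$. We conclude that
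\begin{equation}
\lambda\le16|Y|=O\left(\max\left\{1,(\lambda\gamma)^{-(\nu-1)/2},\gamma^{-(\nu-2)/2}\right\}\right).
\end{equation}
By Eq.~\eqref{eq:gamma}, the three alternatives give $\lambda=O(1)$, $\lambda=O(N^{(\nu-1)/(2\nu)})$, and $\lambda=O(N^{(\nu-2)/\nu})$, respectively. Thus, $\lambda_N=O(N^{c_\nu})$ for every $N$. Because $c_\nu>0$, Eq.~\eqref{eq:sum} gives $\rho=O(m^{c_\nu})$.
\end{proof}

Together with section~\ref{sec:lower}, these results prove all the entries of Table~\ref{table:main} for one exchange per arrival.

\section{Several exchanges per uncovered point}

In this section, we show that Theorem~\ref{thm:metric} is tight for every $q$. We use farthest-first selection \cite{gonzalez}, which repeatedly adds a point farthest from those already selected.

\begin{theorem}\label{thm:q}
For $1\le q\le m$, there is a conservative $q$-rule whose competitive ratio is at most $2m/q+4$ on all metric spaces.
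\end{theorem}
\begin{proof}
The rule updates $L$ only if the distance from the new point $x$ to $L$ exceeds the previous covering radius. It then extends $L$ to a set $P$ by selecting $q$ further data points farthest-first, or all the remaining points if there are fewer than $q$. The first point selected is $x$. The new landmark set $L'$ consists of $m$ points selected farthest-first from $P$, starting anywhere. Conditions (R1) and (R2) hold.

Let $D$ be the value of $D(V)$ at the end of the stream. Every point of $P$ is within $D$ of $L'$, because otherwise there would be $m+1$ points with pairwise distances greater than $D$. Hence
\begin{equation}
r(L',V)\le r(P,V)+D.
\label{eq:q}
\end{equation}
Because $L\cup\{x\}\subseteq P$, each update increases the covering radius by at most $D$. The other arrivals leave it unchanged.

Call an update wide if $r(P,V)>D$. Each of the $q$ points added in a wide update is farther than $D$ from all the other points of $P$, so it belongs to $L'$. It keeps this property, and thus remains a landmark, as long as the subsequent updates are wide. Therefore, there are at most $m/q$ consecutive wide updates. The covering radius is initially $0$, and Eq.~\eqref{eq:q} shows that it is at most $2D$ after an update that is not wide. Hence it never exceeds $(m/q+2)D$, and Eq.~\eqref{eq:D} completes the proof.
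\end{proof}

Thus, a conservative rule in general metric spaces can have a bounded ratio only if it may exchange a constant fraction of its landmarks at once.

\section{Discussion}

We determined the order of the best covering guarantee for deterministic rules that keep $m$ landmarks and exchange them only for uncovered points, in the spaces listed in Table~\ref{table:main}. The lower bounds confirm, in the worst case, the suspicion in \cite{TM} that the threshold can be much larger than necessary. They also show that a mechanism for shrinking the threshold cannot by itself give a constant ratio, because they concern the actual covering radius. For a constant ratio, one has to react to some covered points, as in \cite{FS}, or allow many landmarks to leave at once, as in \cite{CCFM}.

Our results have some limitations. They concern the covering radius on adversarial streams. They do not bound the stress of an embedding and do not conflict with the experiments in \cite{TM}. Furthermore, the upper bounds are for Algorithm~\ref{alg:main} and the rule of Theorem~\ref{thm:q}. The worst case of the original algorithm may be larger than our lower bounds.

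The optimal exponent in a fixed Euclidean dimension $\nu\ge4$ remains open. For $\nu=4$, it lies between $3/8$ and $1/2$. By Remark~\ref{rem:fixed} and Theorem~\ref{thm:hilbert}, it tends to $2/3$ as $\nu$ grows. We also have not determined the Euclidean exponents for $q\ge2$. Finally, our streams depend on the landmarks that the rule has kept, so it would be interesting to know whether a randomized conservative rule can do better on streams fixed in advance.

\end{document}
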